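# MINIMAX LIMITS FOR AUDITING NORMALIZATION LOSS IN POLICY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust policy certificate that normalizes inverse weights within groups of histories is sharp exactly when each group shares a treated-reward quantile. We determine how well this property can be verified from $n$ independent records. We assume bounded rewards, fixed overlap, a fixed sensitivity radius above one, and $K$ histories in $m$ balanced groups of size at least two. Up to logarithmic factors, we find the smallest upper confidence bound on the normalization loss that can be guaranteed when the grouping is lossless. With binary rewards it is $\min\{1,\sqrt{K/n}\}$, so verification is as hard as estimating the loss. With atomless treated rewards, polynomially small bounds become attainable at about $K^{2/3}+m^{7/15}K^{8/15}$ records. One formula interpolates between these cases through the mass of reward atoms. The lower bound hides each group's threshold by two nested moment-matching constructions. The matching procedure corrects a collision statistic for threshold error and needs no density assumption or propensity estimate.

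## 1 INTRODUCTION

Under unobserved confounding, a policy can be supported by a lower bound on its improvement that holds throughout a sensitivity class (Tan, 2006). The sharp bound uses one dual threshold for each observed history. Grouping histories leaves fewer thresholds to fit but may weaken the bound. Anonymous (2027), building on Tan (2024), identifies this *normalization loss* with an excess pinball risk and shows that it vanishes exactly when each group admits a common quantile. That paper proposes selecting groupings by weighing the loss against statistical cost.

Such a rule needs evidence about the loss, which depends on the history-level reward laws that grouping was meant to avoid estimating. We ask whether a good grouping can be recognized from much less data than those laws require. We call an upper confidence bound on the loss an *audit*, and measure it by its size at lossless laws.

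Two features of the quantile criterion govern the answer. Reward atoms turn its equalities into inequalities, behind which small violations can hide. The shared thresholds are also unknown, and threshold error resembles a violation. Most of this error can be removed, but a remainder accumulates across groups. We show that the remainder is unavoidable and find its order.

Our contributions are:

- **Undetectable loss.** A lower bound for every audit of a balanced grouping, in terms of sample size, histories, groups and atom mass (Theorem 1).
- **A matching audit.** A finite-sample procedure for bounded rewards that attains this bound up to logarithmic factors (Theorem 2).
- **Limits on certification.** For binary rewards, a loss of nearly $\min\{1,\sqrt{K/n}\}$ can be present while no valid certificate reliably exceeds the grouped endpoint by more than $O(\sqrt{m/n})$ (Corollary 2).

## 2 RELATED WORK

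Quantile balancing gives sharp marginal-sensitivity bounds (Dorn & Guo, 2023), and restricting thresholds gives relaxed ones (Tan, 2024; Anonymous, 2027). Deja (2026) characterizes lossless strata for probabilities of causation. These loss characterizations concern population laws. Recent preprints study tests for representation loss under replication and adaptive sampling (arXiv:2612.49824), and limits on bounding information loss in stopping problems with atomless initial states (arXiv:2612.47818). We consider passive samples from a finite history space.

For atomless rewards, losslessness is conditional quantile independence at one level. Zhang et al. (2018) develop asymptotic tests of quantile dependence. Minimax rates are known for full conditional independence (Canonne et al., 2018; Neykov et al., 2021), but that null is smaller: a lossless group may contain very different reward laws. With known thresholds, our problem is a form of closeness testing, whose sample complexity is $\sqrt K/\varepsilon^2+K^{2/3}/\varepsilon^{4/3}$ (Batu et al., 2013; Chan et al., 2014). Atoms act much like the tolerance in Canonne et al. (2022), and the difficulty of one-sided nulls goes back to Juditsky & Nemirovski (2002). To our knowledge, the joint rate and its terms coupling $m$ with $K$ are new.

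We borrow moment matching (Lepski et al., 1999; Wu & Yang, 2016), finite-difference priors (Canonne et al., 2018), splitting of heavy categories (Diakonikolas & Kane, 2016), and median selection (Hsu & Sabato, 2016). Polynomial estimation of an inverse Gram matrix follows the idea of Kong & Valiant (2018).

## 3 MODEL AND LOSS AUDITS

We observe $n$ i.i.d. records $(H,A,R)\in\{1,\dots,K\}\times\{0,1\}\times[0,1]$. History $h$ has probability $P_h$, propensity $e_h\in[\eta,1-\eta]$, and treated-reward distribution function $F_h$. All three are unknown. A known interface $Z=\phi(H)$ partitions the histories into $m$ cells. It is *balanced* if each cell has at least $\lfloor K/m\rfloor\ge2$ histories. Fix $0<\eta<1/2$ and $\lambda>1$, and put $\tau=1/(1+\lambda)$.

For $X\in\{H,Z\}$, let $V_X$ be the infimum of $\mathbb E(ARv)$ over weights $v(H,R)$ satisfying

$$1+\frac{1-e_H}{\lambda e_H}\le v\le1+\frac{\lambda(1-e_H)}{e_H},\qquad \mathbb E(Av\mid X)=1.$$

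The improvement endpoints for always treating are $M_X=V_X-\mathbb ER$, and the normalization loss is $L_\phi=M_H-M_Z$. Put $c_h=(1-e_h)(\lambda-\lambda^{-1})$ and $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$. We use the duality of Tan (2024, Propositions 1–2), in the form given by Anonymous (2027, Section 4.1):

$$V_X=\sum_hP_h\int r\,dF_h-\min_a\sum_hP_hc_h\int\rho_\tau(r-a_h)\,dF_h,\tag{1}$$

where $a$ is constant on levels of $X$. For any $\tau$-quantiles $q_h$, it follows that

$$L_\phi=\sum_z\min_{a\in[0,1]}\sum_{h\in z}P_hc_h\,\mathcal E_h(a),\qquad \mathcal E_h(a)=\int_{q_h}^a\{F_h(t)-\tau\}\,dt.\tag{2}$$

Thus $L_\phi\le\lambda$. A law is *lossless* exactly when every cell has a threshold $a$ with $F_h(a-)\le\tau\le F_h(a)$ at all its positive-mass histories. Define the *atom mass*

$$w(P)=\sum_z\max_tP(Z=z,A=1,R=t).$$

Fix $0<\alpha<1/2$. An *audit* is a possibly randomized statistic $\widehat U$ with $P(\widehat U\ge L_\phi)\ge1-\alpha$ for every law in the model. For $w\in[0,1]$, the *resolution* $\varepsilon_n(w)$ is the infimum of those $\varepsilon$ for which some audit has $P(\widehat U\le\varepsilon)\ge1-\alpha$ at every lossless law with $w(P)\le w$.

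Let $\Lambda=1+\log(nK)$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\asymp b$ when both directions hold. Constants depend only on $\lambda$, $\eta$ and the error probabilities.

## 4 UNDETECTABLE NORMALIZATION LOSS

### 4.1 The lower bound and consequences

Define

$$\Psi=\min\left\{1,\ \frac Kn,\ \frac{m+\sqrt K}{n}+\frac{K}{n^{3/2}}+\frac{m^{7/8}K}{n^{15/8}}+\frac{m^{7/8}K^{3/4}}{n^{13/8}}+\frac{wK}{n}+w^2\right\}.\tag{3}$$

**Theorem 1 (Undetectable loss).** *Let $\phi$ be balanced and $\delta>0$. Suppose a test rejects with probability at most $\alpha'$ at every lossless law with $e_h\equiv1/2$ and $w(P)\le w$. Then it rejects with probability at most $\alpha'+\delta$ at some law with $e_h\equiv1/2$, $w(P)\le w$ and*

$$L_\phi\gtrsim\sqrt\Psi.$$

*The same statement holds within the class of binary-reward laws, with no restriction on atom mass and with $L_\phi\ge c\,\Lambda^{-2}\min\{1,\sqrt{K/n}\}$.*

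The propensity is constant in these examples, so knowing it does not help. Theorem 2 supplies the matching upper bound.

**Corollary 1 (Audit resolution).** *For balanced interfaces, $\varepsilon_n(w)\asymp\sqrt\Psi$. If $m=K^a$, $w=K^{-b}$ and $n=K^\gamma$ up to rounding, with $0\le a<1$ and $0\le b\le\infty$, then $\varepsilon_n(w)$ decays polynomially in $K$ if and only if*

$$\gamma>\max\left\{\frac23,\ \frac{8+7a}{15},\ 1-b\right\}.$$

For atomless rewards ($b=\infty$), unknown thresholds leave the exponent unchanged until $m=K^{2/7}$. An audit can succeed for every $a<1$ while most histories are never observed. More generally, for $w=0$ and $\varepsilon$ below a fixed inverse power of $\log K$, the required sample size is, up to logarithmic factors,

$$\frac{m+\sqrt K}{\varepsilon^2}+\frac{K^{2/3}}{\varepsilon^{4/3}}+\frac{m^{7/15}K^{8/15}}{\varepsilon^{16/15}}+\frac{m^{7/13}K^{6/13}}{\varepsilon^{16/13}}.$$

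**Interpretation.** The following informal count explains the exponent $15/8$. Take $n\le K$ and $N=n/m$ records per cell. The pooled quantile confines the threshold to a window holding about $N^{1/2}$ records. Pairs of records from the same history narrow the window until it holds about $N^{1/4}$ such pairs. These pairs measure how threshold error inflates a collision statistic, and their number fluctuates by $N^{1/8}$. A loss $\varepsilon$ raises the statistic by about $n^2\varepsilon^2/K$, which must exceed $mN^{1/8}$.

### 4.2 Full-history certificates

**Corollary 2 (Loss that cannot be recovered).** *Let $\phi$ be balanced and $\delta>0$. Suppose $P(\widehat L\le M_H)\ge1-\alpha$ for all binary-reward laws with $e_h\equiv1/2$. At some such law,*

$$L_\phi\ge c\,\Lambda^{-2}\min\{1,\sqrt{K/n}\},\qquad P\big(\widehat L>M_Z+C\sqrt{m/n}\big)\le\alpha+\delta.$$

This covers every valid procedure, including rectangular augmented certification (Anonymous, 2027) with full-history thresholds and cellwise envelopes. When $m\Lambda^4\ll\min\{n,K\}$, the procedure forfeits almost all of the loss at that law. Appendix A proves Theorem 1 and both corollaries.

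## 5 A MATCHING AUDIT

### 5.1 Localizing the thresholds

Set $\bar\nu=\max\{1,n/K\}$ and $\bar\omega=\max\{1,\sqrt{mn}/K,nw/K\}$. Use a Poisson$(n/2)$ number of records, rejecting if this exceeds $n$, and assign them uniformly to $O(\Lambda)$ folds. In each fold, the treated rewards at $h$ form an independent Poisson process of intensity $\nu_hF_h$, where $\nu_h\asymp nP_h$. For cell $z$, define vectors indexed by its histories:

$$x_z(a)=\big(\nu_h\{F_h(a)-\tau\}\big)_h,\qquad \omega_z(I)=\big(\nu_hF_h(I)\big)_h.$$

One fold gives unbiased estimates $\widehat x_z(a)$ and $\widehat\omega_z(I)$, by summing $\mathbf 1(R\le a)-\tau$ and $\mathbf 1(R\in I)$ over treated records. A prime indicates a different fold.

In the first fold, let $n_z$ count treated records in cell $z$, and let $t_z$ be the largest multiplicity among their rewards. Put

$$\begin{gathered}N_z=n_z+n/m,\qquad T_z=t_z+\bar\omega,\qquad W_z=\sqrt{N_z}+T_z,\qquad D_z=\bar\nu+\bar\omega T_z,\\ B_z=\sqrt{\bar\nu\bar\omega}\,N_z^{1/4}+D_z,\qquad S_z=\sqrt{\bar\nu N_z}+D_z,\qquad \sigma_z=\ell\,(D_z+\bar\omega\sqrt{B_z}).\end{gathered}\tag{4}$$

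Each occurrence of $\ell$ is a factor $C\Lambda^C$, chosen large enough given the earlier steps. Steps 1–4 of Algorithm 1 produce a window $I_z'=(a_z^-,a_z^+]$. Write $x_z=x_z(a_z^-)$.

### 5.2 Correcting for threshold error

Build a balanced binary tree whose leaves are the successive grid intervals in $I_z'$. Let $\Omega_z$ have a column $\omega_z(I)$ for each node $I$. Moving the threshold to another grid point in the window adds $O(\Lambda)$ columns to $x_z$. Suppressing $z$, we therefore target the ridge residual

$$\Theta=\min_\gamma\{\|x-\Omega\gamma\|^2+\sigma\|\gamma\|^2\}=\|x\|^2-b^\top\Sigma^{-1}b,\tag{5}$$

where $b=\Omega^\top x$ and $\Sigma=\Omega^\top\Omega+\sigma\mathrm I$.

Two folds give unbiased estimates $\widehat b=\widehat\Omega^\top\widehat x'$ or $\widehat\Sigma=\widehat\Omega^\top\widehat\Omega'+\sigma\mathrm I$. Among $C\Lambda$ independent copies of $\widehat\Sigma$, select a pilot $\widehat\Sigma_0$ within Frobenius distance $\sigma/12$ of more than half. Reject if there is none or it is singular. With $G=\widehat\Sigma_0^{-1}$, $k_*=\lceil2\Lambda\rceil$, and fresh folds for each distinct estimate, set

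$$\widehat\Gamma=\sum_{k=0}^{k_*}(\mathrm I-G\widehat\Sigma_1)\cdots(\mathrm I-G\widehat\Sigma_k)\,G,\qquad \widehat\Theta=\langle\widehat x,\widehat x'\rangle-\widehat b^\top\widehat\Gamma\,\widehat b'.\tag{6}$$

The correction is zero if the window is empty.

**Algorithm 1** Corrected collision audit (each step uses new folds)

1. Reject if $\sum_zt_z>\ell(m+nw)$. In cell $z$, form a grid from the order statistics $R_{(i)}$ with $|i-\tau n_z|\le\ell\sqrt{N_z}$, where $R_{(0)}=0$ and $R_{(n_z+1)}=1$. Let $I_z$ be the closed interval it spans.
2. Split history $h\in z$ into $1+\lfloor\widehat\omega_h([0,1])/\bar\nu\rfloor+\lfloor\widehat\omega_h(I_z)/\bar\omega\rfloor$ copies. Assign its later records uniformly to the copies, which now index all vectors.
3. Keep a grid point $a$ if $|\langle\widehat x_z(a),\widehat\omega_z'(I)\rangle|\le\ell B_z$ for every $I=(a',a'']$ with grid endpoints. Reject if some cell keeps none. Let $a_z^-\le a_z^+$ be the extreme kept points.
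4. Reject if $\langle\widehat x_z,\widehat x_z'\rangle>\ell S_z$ for some $z$.
5. Reject if $\sum_z\widehat\Theta_z>\ell\,\Xi$, where $\Xi=\sqrt{n\bar\nu}+\sum_z\sigma_z$.
6. **Return** $\widehat U=\lambda$ after any rejection, and $\widehat U=\ell\sqrt\Psi$ otherwise.

**Theorem 2 (Matching audit).** *For every interface and $w\in[0,1]$, there is an audit, valid for all laws in Section 3, such that $\widehat U\lesssim\sqrt\Psi$ with probability at least $1-\alpha$ at every lossless law with $w(P)\le w$.*

Algorithm 1 attains the third entry of (3), and a plug-in bound attains the second (proof: Appendix B).

## 6 CONCLUSION

For finite histories and a fixed balanced interface, (3) gives the statistical cost of verifying the shared-quantile criterion. Binary rewards allow no polynomial saving over estimating the loss directly. Atomless rewards allow a saving that shrinks with the number of unknown thresholds. The logarithmic factors are not optimized, and Algorithm 1 is intended to establish the rate. We have not evaluated it numerically.

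## A PROOFS OF THE LOWER BOUNDS

Put $\nu_0=n/K$, $N=n/m$ and $\beta=\bar\nu^{1/4}N^{1/8}$. Within a factor of two, the third entry of (3) equals

$$\frac{K\sqrt{n\bar\nu}}{n^2}+w^2+\frac{wK}n+\frac mn+\frac{Km\beta}{n^2}.\tag{7}$$

It suffices to obtain each term separately, capped at $\min\{1,K/n\}$.

### A.1 Reduction to Poisson counts

Give zero mass to surplus histories, so that $K=ms$ with $s\ge2$ histories per cell. This changes $K$ by at most a factor of two. Take $e_h=1/2$ and zero control rewards.

If $\min\{n,K\}$ is bounded, then $\Psi\le C/n$. Use two equally likely histories in one cell, with $F_h-\tau=0$ on $[1/3,2/3]$ under the null and $F_h-\tau=\pm c/\sqrt n$ under the alternative. Let rewards be uniform within each outer third. The $\chi^2$ divergence per record is $O(c^2/n)$, and the loss has order $c/\sqrt n$. For binary rewards use the interval $[0,1)$. We may now assume that $n$ and $K$ exceed a large constant.

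**Types.** A *type* specifies a mass $\nu$ and the function $x=\nu(F-\tau)$ on $[1/3,2/3]$. Rewards are uniform within the *low* bin $[0,1/3)$ and the *high* bin $(2/3,1]$. Assigning a type to each history defines a law with $P_h\propto\nu_h$. Our priors have $\sum\nu_h\ge n$ surely and $\mathbb E\sum\nu_h\le Cn$.

Let history $h$ generate independent Poisson$(\nu_h)$ numbers of treated and control records. This supplies $n$ i.i.d. records except with probability $e^{-cn}$. In each construction, counts in finitely many bins are sufficient. It therefore suffices to make the two mixtures of counts close in total variation. Constants are chosen so that this distance and all exceptional probabilities sum to less than $\delta$.

Call two types *$g$-opposed* if $\nu\mathcal E(a)+\nu'\mathcal E'(a)\ge g$ for all $a$. By (2), the types $x\equiv d$ and $x\equiv-d$ are $d/3$-opposed. Suppose types are i.i.d. and two $g$-opposed types each have probability at least $c$. Pair the histories within cells. The law of large numbers, and Markov's inequality for $\sum\nu_h$, give

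$$L_\phi\ge c'g/\nu_0\tag{8}$$

outside an event of any prescribed small probability.

**Generating functions.** Identify a measure on count vectors with its generating function in variables $X_i$, one per bin. Products are convolutions, so $\|fg\|_1\le\|f\|_1\|g\|_1$. For $q\ge0$ write $\|f\|_q^2=\sum|f|^2/q$. This bounds $\|f\|_1^2$ when $q$ is a probability law. Define $\mathrm{Poi}(\mu)=\exp\sum_i\mu_i(X_i-1)$, also for complex $\mu$. Direct summation gives

$$\|\mathrm{Poi}(\mu')\|^2_{\mathrm{Poi}(\mu)}=\exp\sum_i|\mu_i'-\mu_i|^2/\mu_i\qquad(\mu_i>0).\tag{9}$$

Let $p_b$ have intensities $b,\tau b,(1-\tau)b$ in the three *outer* bins: control, low and high. Put $\bar p=p_{\bar\nu}$ and $\mathsf S=X_{\rm low}-X_{\rm high}$. For $b\in\{\nu_0,\bar\nu\}$ we have $|b-\bar\nu|\le1$. By (9), complex perturbations of the intensities of $p_b$ of size at most $2\sqrt{\bar\nu}$ have bounded $\|\cdot\|_{\bar p}$ norm. Cauchy's estimates give

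$$\|p_b\mathsf S^j\|_{\bar p}\le Cj!\,(2\sqrt{\bar\nu})^{-j},\qquad \|p_bf\|_{\bar p}\le C\|f\|_1\tag{10}$$

for every polynomial $f$ of degree at most two in the outer variables.

Fix a large even $J\le C\Lambda$ such that $K2^{-J}$ is sufficiently small. Cauchy's estimates also give the following fact.

**(M)** If $\zeta\mapsto f_\zeta$ is entire with $\|f_\zeta\|_1\le C$ on $|\zeta|\le2r$, and two priors on $[-r,r]$ share $J$ moments, then their mixtures differ by $O(2^{-J})$ in $\ell^1$.

### A.2 Collisions

This is the heavy–light construction from closeness testing. Under the null, a history has type $(\bar\nu,x\equiv0)$ with probability $\pi=\nu_0/(2\bar\nu)$, and type $(\nu_0,x\equiv0)$ otherwise. The alternative replaces the latter by $(\nu_0,x\equiv\pm d)$ with a fair sign, where

$$d=c\min\{\nu_0,(n\bar\nu)^{1/4}K^{-1/2}\}\le\sqrt{\bar\nu}.$$

By (10), the $\chi^2$ divergence per history is at most

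$$\pi^{-1}\|p_{\nu_0}\{\cosh(d\mathsf S)-1\}\|_{\bar p}^2\le\frac{Cd^4}{\pi\bar\nu^2}\le\frac{Cc^4}K.$$

For small $c$ the product laws are close, and (8) gives the first term of (7).

### A.3 Reward atoms

**Large atoms and binary rewards.** A polynomial of degree at most $J$ bounded by one on $[-1,1]$ is bounded by three at $\pm(1+J^{-2})$, by the extremal property of Chebyshev polynomials. The Hahn–Banach and Riesz theorems give a signed measure on $[-1,1]$, of norm at most three, sharing moments $0,\dots,J$ with the uniform law on those two points. Move its negative part to the other side and normalize. This yields a null prior on $[-1,1]$ and a moment-matched alternative with mass at least $1/6$ at each of $\pm(1+J^{-2})$.

Let $d=c\min\{w\nu_0,\sqrt{\nu_0}\}$. Give each history mass $\nu_0$ and an independent draw $y$. Set $x=d(y-1)$ on $[1/3,1/2)$ and $x=d(y+1)$ on $[1/2,2/3]$. Then $w(P)=d/\nu_0\le w$, and $1/2$ is a shared quantile under the null. The two exterior types are $d/(6J^2)$-opposed. By (9), the count law is bounded in $\ell^1$ for complex $|y|\le4$. Fact (M) and (8) give an undetectable loss $cJ^{-2}\min\{w,\sqrt{K/n}\}$.

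For binary rewards take $w=1$ and $x=d(y+1)$ on $[0,1)$. Zero is a shared quantile under the null, and the exterior types are $d/J^2$-opposed. The same argument proves the binary assertion of Theorem 1.

**Small atoms.** Let $\mathcal C=\{(r,y):|y|\le r\le1\}$. Write $\delta_{(r,\pm y)}$ for the average of two point masses.

**Lemma 1 (Moment matching in a cone).** *Let $0<\pi\le1$, $0<r_0\le J^{-2}$ and $d=r_0\sqrt\pi$. There is a signed measure $\varsigma$ on $\mathcal C$, of norm at most $C\pi(J^2r_0)^3$, such that*

$$\Pi_0=\pi\delta_{(r_0,\pm r_0)}+\delta_{(0,0)}+\varsigma_+,\qquad \Pi_1=\pi\delta_{(r_0,0)}+\delta_{(0,\pm d)}+\varsigma_-$$

*agree on polynomials of total degree at most $J$.*

*Proof.* The difference of the point-mass parts annihilates polynomials of degree at most two, because $d^2=\pi r_0^2$. In coordinates $u=r+y$ and $v=r-y$, the set $\mathcal C$ contains $[0,1]^2$. Suppose $\deg f\le J$ and $|f|\le1$ on $\mathcal C$. Iterating Markov's polynomial inequality bounds the coefficient of $u^iv^j$ by $(2J^2)^{i+j}/(i!j!)$. The terms of degree at least three therefore contribute at most

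$$C\pi(J^2r_0)^3+C(J^2d)^3\le2C\pi(J^2r_0)^3.$$

The Hahn–Banach and Riesz theorems represent this functional by the required measure. ∎

We use $r_0\le\kappa:=cJ^{-2}$, so the common mass of $\Pi_0$ and $\Pi_1$ lies in $[1,3]$. If $\|\mathsf A\|_1,\|\mathsf B\|_1\le C$, expanding the exponential gives

$$\Big\|\int p_{\nu_0}\exp(r\mathsf A+y\mathsf B)\,d(\Pi_0-\Pi_1)\Big\|_1\le C2^{-J}.\tag{11}$$

The term $wK/n$ exceeds $w^2$ only when $0<w\nu_0<1$. In that case take $\pi=w\nu_0$ and $r_0=\kappa\min\{1,\nu_0/\sqrt\pi\}$. Draw $(r,y)$ independently for each history from normalized $\Pi_0$ or $\Pi_1$. Use mass $\nu_0+4r/\tau$, with $x=y-r$ on $[1/3,1/2)$ and $x=y+r$ on $[1/2,2/3]$.

All intensities are nonnegative and affine in $(r,y)$, so (11) applies. Under $\Pi_0$ the threshold $1/2$ is shared. Under either prior $\mathbb Er\le Cc\pi$, so $\mathbb Ew(P)\le Ccw$ and Markov's inequality enforces the atom bound. Finally, (8) gives $L_\phi\gtrsim d/\nu_0=\kappa\min\{1,\sqrt{wK/n}\}$.

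### A.4 Hidden thresholds

Give each cell an independent integer $\theta$ with $\theta+J\sim\mathrm{Binomial}(2J,1/2)$. Condition $\theta$ to be odd under the null and even under the alternative. These priors share all moments below order $2J$, since their difference is a finite-difference operator of that order. The even prior has $P(\theta=0)\ge cJ^{-1/2}$.

Both constructions below specify $x$ at equally spaced knots spanning $[1/3,2/3]$ and interpolate linearly. The intervals between knots are the *window* bins. All treated rewards are atomless.

#### A.4.1 The term $m/n$

Use two histories per cell, each of mass $N$. For integer knots $|j|\le J+1$ set

$$x_j^\pm=\frac dJ\{j-\theta\pm\mathbf 1(j\text{ even})\},\qquad d=c\min\{N,\sqrt N\}.$$

Both sequences are nondecreasing. For odd $\theta$, both vanish at knot $\theta$. For even $\theta$, they cross zero at $\theta\mp1/2$ and are $c'd/J^2$-opposed. Only the low and high intensities depend on $\theta$, so (9) bounds the cell's count law on $|\theta|\le2J$. Fact (M) gives an undetectable loss $L_\phi\gtrsim\min\{1,\sqrt{m/n}\}$.

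#### A.4.2 The term $Km\beta/n^2$

We may assume $m\ge J$, since otherwise $m\beta\lesssim\sqrt{n\bar\nu}$. We may also assume $\beta\ge\bar\nu$. Otherwise either $N<1$, or $\bar\nu=n/K$ and $Km\beta/n^2\le m/n$, and A.4.1 covers both cases. Put

$$W=\sqrt N,\qquad \omega=\sqrt{\bar\nu/W},\qquad k_0=N/\bar\nu,\qquad k_1=W/\omega,\qquad k_2=\beta^3.$$

The assumption $\beta\ge\bar\nu$ means $\bar\nu^3\le W$. Hence

$$\omega\le1,\qquad \beta^2\le k_2\le W\le k_1\le k_0\le s,\qquad k_1\omega^2=\beta^2,\qquad k_1\omega^3=\bar\nu.\tag{12}$$

Apply Lemma 1 with $\pi=k_2/s$ and $r_0=(\kappa/\beta)\min\{1,\nu_0\sqrt{s/\beta}\}$. Then

$$d=\kappa\min\{\sqrt{\beta/s},\nu_0\},\qquad k_2r_0\le W,\qquad k_2r_0^2\le\beta,\qquad k_2r_0^3\le1,\qquad s\|\varsigma\|\le1.\tag{13}$$

**Types and priors.** Index knots by odd $j$ with $|j|<J$. Given $\theta$, the label $(b,r,y)$ denotes the type

$$\nu=b+\frac{4r}\tau,\qquad x_j=\frac{j-\theta}{2J}\Big(r+\frac y{4Jj}\Big).\tag{14}$$

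For $|\theta|\le J$ and $|y|\le r$ we have $|x_j|\le2r$ and

$$2J(x_{j+2}-x_j)=2r-\frac{\theta y}{4J}\Big(\frac1{j+2}-\frac1j\Big)\ge r,$$

so the type is valid. At odd $\theta$, every such type has $x_\theta=0$. At $\theta=0$, the labels $(\nu_0,0,\pm d)$ are also valid, and they have $x\equiv\pm d/(8J^2)$. Define

$$\mathcal G_i=k_0\delta_{(\bar\nu,0,0)}+k_1\delta_{(\bar\nu,\omega,0)}+s\,\delta_{\nu_0}\otimes\Pi_i,\qquad i=0,1,$$

with common mass $s'\in[s,5s]$. Given $\theta$, draw the cell's $s$ labels i.i.d. from $\mathcal G_0/s'$ if $\theta\ne0$, and from $\mathcal G_1/s'$ if $\theta=0$. By (12)–(13), the expected cell mass is $O(N)$.

Every null law is lossless. Under the alternative, at least $cm/\sqrt J$ cells have $\theta=0$ with probability close to one, because $m\ge J$ and $J$ is large. The pairing argument for (8), applied in these cells, gives

$$L_\phi^2\gtrsim d^2/\nu_0^2\gtrsim\min\{1,Km\beta/n^2\}.$$

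**Indistinguishability.** The count law of (14) is $p_b\exp(r\mathsf A_\theta+y\mathsf B_\theta)$. Here $\mathsf A_\theta$ and $\mathsf B_\theta$ are linear combinations of the $X_i-1$, affine in $\theta$, and

$$\mathsf A_\theta=\mathsf A_0-\frac\theta{2J}\mathsf S.$$

For complex $|\theta|\le2J$, their outer coefficients are $O(1)$ and their window coefficients are $O(1/J)$. The intensities in $\mathsf A_0$ are nonnegative and equal $1/J$ in each window bin.

By (11), replacing $\mathcal G_1$ by $\mathcal G_0$ at $\theta=0$ changes the full experiment by $O(K2^{-J})$. Let $g_\theta$ be the mixture of count laws under the unnormalized measure $\mathcal G_0$. By (M), it remains to bound $\|(g_\theta/s')^{\otimes s}\|_1$ on $|\theta|\le2J$. We claim that

$$g_\theta-g_0=f_\theta+\widetilde f_\theta,\qquad \textstyle\sum f_\theta=0,\qquad\|f_\theta\|_{g_0}\le C,\qquad\|\widetilde f_\theta\|_1\le C.\tag{15}$$

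Cauchy–Schwarz then gives $\|g_\theta\|_1\le\sqrt{s'(s'+C^2)}+C\le s'+C'$. The tensor power therefore has norm at most $e^{C'}$, as required.

To prove (15), consider the three components of $\mathcal G_0$ whose count laws vary with $\theta$.

*The component of weight $k_1$.* Its change is $k_1f\exp(\omega\mathsf A_0)$, where

$$f=\bar p\,[\exp\{-\omega\theta\mathsf S/(2J)\}-1],\qquad \|f\|_{\bar p}^2\le C\omega^2/\bar\nu$$

by (10). Write $\exp(\omega\mathsf A_0)=1-q+qQ$, with $Q$ a probability law and $q\le C\omega$. Then $g_0\ge k_0\bar p$ and $g_0\ge k_1q\,\bar pQ$. Cauchy–Schwarz gives $\|fQ\|_{\bar pQ}\le\|f\|_{\bar p}$. The two pieces $k_1(1-q)f$ and $k_1qfQ$ thus have squared $g_0$-norms at most

$$\frac{Ck_1^2\omega^2}{k_0\bar\nu}=C\qquad\text{and}\qquad\frac{Ck_1\omega^3}{\bar\nu}=C.$$

*The component of weight $k_2$.* It equals

$$k_2p_{\nu_0}\Big\{1+r_0\mathsf A_\theta+\frac{r_0^2}2(\mathsf A_\theta^2+\mathsf B_\theta^2)\Big\}$$

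plus a remainder of $\ell^1$ norm at most $Ck_2r_0^3\le C$. We assign the change in the remainder to $\widetilde f_\theta$. By (10), the change in the linear term has squared $g_0$-norm at most $C(k_2r_0)^2/(k_0\bar\nu)\le C$.

For the quadratic term put $Y=J^{-1}\sum_{i\text{ in window}}X_i$. Expanding $\exp(\omega\mathsf A_0)$ gives, coefficientwise,

$$g_0\ge c\bar p\,(k_0+k_1\omega Y+k_1\omega^2Y^2)\ge c\beta^2\bar p\,(1+Y+Y^2).$$

Split $\mathsf A_\theta$ and $\mathsf B_\theta$ into window variables and the rest. The window parts are dominated coefficientwise in modulus by $CY$. For terms of each window degree $0,1,2$, the norm factors into an outer part, bounded by (10), and a bounded window part. The quadratic term therefore has squared $g_0$-norm at most $C(k_2r_0^2)^2/\beta^2\le C$.

*The component $s\varsigma_+$.* It has mass at most one and integrands bounded in $\ell^1$. We assign its change to $\widetilde f_\theta$.

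Every piece assigned to $f_\theta$ has coefficient sum zero. This proves (15) and Theorem 1. ∎

### A.5 Proofs of the corollaries

An audit attaining resolution $\varepsilon$ gives the test $\mathbf 1(\widehat U>\varepsilon)$. Its size is at most $\alpha$, and its power is at least $1-\alpha$ whenever $L_\phi>\varepsilon$. Theorem 1 with $\delta<1-2\alpha$ and Theorem 2 give $\varepsilon_n(w)\asymp\sqrt\Psi$. Substitution in (3) gives the exponent in Corollary 1, since $\max\{a,(6+7a)/13\}\le(8+7a)/15$.

For $r,a\in[0,1]$,

$$\rho_\tau(r-a)=\tau r+\int_0^a\{\mathbf 1(r\le t)-\tau\}\,dt.$$

Hence, for any set $E$ of histories, the empirical mean $\mathbb P_n$ satisfies

$$\mathbb E\sup_{a\in[0,1]}\big|(\mathbb P_n-P)\,A\mathbf 1(H\in E)\rho_\tau(R-a)\big|\le2\sqrt{P(H\in E)/n}.\tag{16}$$

When $e_h\equiv1/2$, equations (1) and (16) give a plug-in estimate with $\mathbb E|\widehat M_Z-M_Z|\le C\sqrt{m/n}$. Its error exceeds $t=C'\sqrt{m/n}$ with probability at most $\delta/3$. The test $\mathbf 1(\widehat L>\widehat M_Z+t)$ therefore has size at most $\alpha+\delta/3$ at lossless binary laws. Theorem 1 supplies a binary law with the stated loss at which it rejects with probability at most $\alpha+2\delta/3$. At that law, $P(\widehat L>M_Z+2t)\le\alpha+\delta$. This proves Corollary 2. ∎

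## B PROOF OF THE UPPER BOUND

The constant audit $\widehat U=\lambda$ attains the first entry of (3). For the second, replace $c_h$ by $e_h$ in (2), which changes the loss by at most a constant factor. By (16), the plug-in estimate of this quantity has mean error $O(\sqrt{K/n})$. Markov's inequality gives an audit of that resolution.

We may therefore assume that the third entry attains the minimum and that $n$ is large. Then $m\le n$ and $w^2\le K/n$, so $\bar\omega^2\le\bar\nu\le N_z$. It follows that

$$B_z\le S_z,\qquad W_z\le S_z,\qquad \bar\nu\bar\omega W_z\le B_z^2.$$

Below, "with high probability" means with failure probability at most $c(nK)^{-C}$, for any prescribed $c$ and $C$. All union bounds involve polynomially many events. "Under the null" means at a lossless law with $w(P)\le w$. Other assertions hold for every law, provided the algorithm has not yet rejected.

### B.1 A concentration bound

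**Lemma 2.** *Let $\widehat u_h,\widehat v_h$ be sums of functions bounded by one over mutually independent Poisson processes, for polynomially many $h$. Let their means be $u_h,v_h$ and their variances be at most $p_h,q_h$. With high probability,*

$$|\langle\widehat u,\widehat v\rangle-\langle u,v\rangle|^2\lesssim\sum_h(p_hq_h+u_h^2q_h+p_hv_h^2)+\max_h(1+p_h+q_h+u_h^2+v_h^2).$$

*Proof.* For fixed $y$, Bernstein's inequality for Poisson sums gives $|\langle\widehat u-u,y\rangle|^2\lesssim\sum p_hy_h^2+\max y_h^2$. Apply this conditionally with $y=\widehat v$, and apply its analogue to $\langle u,\widehat v-v\rangle$. With high probability, $(\widehat v_h-v_h)^2\lesssim1+q_h$ for all $h$. Truncating at these levels and applying Bernstein's inequality again gives $\sum p_h(\widehat v_h-v_h)^2\lesssim\sum p_hq_h+\max p_h$. Combining the bounds proves the claim. ∎

### B.2 Localization

**Step 1.** With high probability, one plus the count and one plus the intensity agree within a factor $O(\Lambda)$, for every cell and every reward interval, including single points. To see this, represent the cell's process as a monotone image of a unit-rate process. Each consecutive block of length $C\Lambda$ then contains between one and $C'\Lambda$ points.

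Step 1 therefore does not reject under the null. Whenever it does not reject,

$$\sum_zN_z\le2n,\qquad\sum_zT_z\lesssim m\bar\omega+nw\lesssim K\bar\omega,\qquad \sum_{h\in z}\nu_h\lesssim N_z,\qquad\|\omega_z(I_z)\|_1\lesssim W_z.\tag{17}$$

Under the null, a shared threshold $a^0$ is a quantile of the cell's pooled treated law. Binomial concentration places it in $I_z$ with high probability. Let $a^*$ be the first grid point with $a^*\ge a^0$. The interval $[a^0,a^*]$ contains at most $t_z$ first-fold rewards, so

$$0\le x_z(a^*)\le\omega_z([a^0,a^*]),\qquad\|x_z(a^*)\|_1\lesssim T_z.\tag{18}$$

**Step 2.** Splitting preserves $\ell^1$ norms and Poisson independence. By (17), $\sum_zW_z\lesssim K\bar\omega$. Poisson concentration then shows that the total number of copies is $\lesssim K$, and that every copy satisfies

$$\nu_h\lesssim\bar\nu,\qquad\omega_h(I_z)\lesssim\bar\omega.$$

Under the null, (18) now gives $\|x_z(a^*)\|_\infty\lesssim\bar\omega$ and $\|x_z(a^*)\|^2\lesssim D_z$.

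**Step 3.** Under the null, the statistic at $a^*$ has mean $\lesssim\bar\omega T_z\le B_z$. By Lemma 2, its squared deviation is $\lesssim\bar\nu\bar\omega W_z\le B_z^2$, uniformly over grid intervals. Thus $a^*$ is kept.

For any law, subtract the statistics at $a_z^+$ and $a_z^-$ with $I=I_z'$. This gives $\langle\widehat\omega_z(I_z'),\widehat\omega_z'(I_z')\rangle\le2\ell B_z$. Uniformly over grid intervals, Lemma 2 bounds the squared deviation of this inner product by $\lesssim\bar\omega\|\omega_z(I)\|^2+\bar\omega^2$. Hence

$$\|\omega_z(I_z')\|^2\lesssim B_z.\tag{19}$$

Under the null,

$$x_z=x_z(a^*)-\omega_z((a_z^-,a^*]),\tag{20}$$

so $\|x_z\|^2\lesssim B_z$.

**Step 4.** By Lemma 2, $\langle\widehat x_z,\widehat x_z'\rangle$ has squared deviation $\lesssim\bar\nu N_z+\bar\nu\|x_z\|^2$. This step therefore does not reject under the null. For any law, passing it implies

$$\|x_z\|^2\lesssim S_z.\tag{21}$$

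### B.3 The ridge residual separates the hypotheses

Under the null, the interval in (20) is a disjoint union of $O(\Lambda)$ tree nodes. Taking $\gamma=-1$ on those nodes and zero elsewhere in (5) gives

$$\Theta_z\lesssim\sigma_z.\tag{22}$$

For any law, $\mathcal E_h(a)\le|F_h(a)-\tau|$ on $[0,1]$, so $nL_\phi\lesssim\sum_z\|x_z\|_1$. Each reward lies in $O(\Lambda)$ nodes, so $\|\Omega_z\gamma\|_1\lesssim W_z\|\gamma\|$. Apply the triangle inequality and Cauchy–Schwarz at the minimizers in (5):

$$n^2L_\phi^2\lesssim\Big(K+\sum_z\frac{W_z^2}{\sigma_z}\Big)\sum_z\Theta_z\lesssim K\sum_z\Theta_z.\tag{23}$$

The last step uses $W_z^2/\sigma_z\le2N_z/\bar\nu+2T_z/\bar\omega$ and (17).

### B.4 Estimating the residual

Condition on the preceding events and suppress $z$. Row $h$ of $\widehat\Omega$ has expected squared norm $\lesssim\bar\omega\,\omega_h(I')$. Independence across rows and (19) give

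$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\lesssim\bar\omega^2B.$$

Choose the factor in $\sigma$ so that this expectation is at most $(\sigma/48)^2$. Each pilot candidate is then within $\sigma/24$ of $\Sigma$ with probability at least $3/4$. With high probability a majority are, so a pilot exists and $\|\widehat\Sigma_0-\Sigma\|_F\le\sigma/8$. Condition on the pilots as well.

Let $E_i=\Sigma^{-1/2}(\widehat\Sigma_i-\Sigma)\Sigma^{-1/2}$. Since $\Sigma\succeq\sigma\mathrm I$, we have $\|E_0\|\le1/8$, and the pilot is invertible. Moreover,

$$\Sigma^{1/2}\widehat\Gamma\Sigma^{1/2}=\sum_{k=0}^{k_*}\Big[\prod_{i=1}^k(\mathrm I+E_0)^{-1}(E_0-E_i)\Big](\mathrm I+E_0)^{-1}.$$

The factors are independent, and each has root-mean-square operator norm below $1/2$. The sum therefore has bounded second moment. Its mean is $\mathrm I-\{(\mathrm I+E_0)^{-1}E_0\}^{k_*+1}$. Since $b^\top\Sigma^{-1}b\le\|x\|^2\le n^2$,

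$$|\mathbb E\widehat\Theta-\Theta|\le7^{-k_*}n^2\le1.$$

Next, (17), (19) and (21) give

$$\mathbb E\|\widehat b-b\|^2\le\sum_{I,h}\{\nu_h\omega_h(I)+\nu_h\omega_h(I)^2+x_h^2\omega_h(I)\}\lesssim\bar\nu S.$$

Because $\sigma\ge\bar\nu$, this implies $\mathbb E\|\Sigma^{-1/2}\widehat b\|^2\lesssim S$. By independence, $\mathbb E(\widehat b^\top\widehat\Gamma\widehat b')^2\lesssim S^2$. Also

$$\operatorname{Var}\langle\widehat x,\widehat x'\rangle\le\sum_h(\nu_h^2+2\nu_hx_h^2)\lesssim S^2.$$

The estimates are conditionally independent across cells, and $\sum_zS_z^2\lesssim\Xi^2$. Chebyshev's inequality gives

$$\Big|\sum_z(\widehat\Theta_z-\Theta_z)\Big|\lesssim\Xi$$

with probability at least $1-\alpha/2$. Outside an event of total probability $\alpha$, the algorithm thus accepts under the null, by (22). For every law, outside an event of probability $\alpha$, acceptance implies $L_\phi^2\lesssim K\Xi/n^2$, by (23).

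### B.5 Collecting the terms

Since $\bar\omega^2\le D_z$, concavity and (17) give

$$\sum_z\sigma_z\lesssim m\bar\nu+\bar\omega nw+m\bar\omega^{5/4}\beta.$$

If $\bar\omega=1$, the right side is $m\bar\nu+nw+m\beta$. If $\bar\omega>1$, then $\bar\omega nw\le K\bar\omega^2\le m\bar\nu+(nw)^2/K$. Using $\sqrt{n/m}\le K\bar\omega/m$ and $\bar\omega^2\le\bar\nu$, we also have

$$m\bar\omega^{5/4}\beta\le m(\bar\nu^3K\bar\omega^2/m)^{1/4}\le m\bar\nu+K\bar\omega^2.$$

In both cases,

$$\Xi\lesssim\sqrt{n\bar\nu}+m\bar\nu+m\beta+nw+(nw)^2/K.$$

Finally, $Km\bar\nu/n^2=m/n$ when $n\ge K$, while $\bar\nu=1\le\beta$ when $n<K$. Hence $K\Xi/n^2$ is bounded by (7) up to logarithmic factors, and acceptance implies $L_\phi\le\ell\sqrt\Psi$ outside the exceptional event. After rejection, $\widehat U=\lambda$ always covers. This proves Theorem 2. ∎
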